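# The worst inputs of a ReLU layer: geometry of the exact ground states

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a random ReLU layer have a single worst input? Injectivity of $x\mapsto \mathrm{ReLU}(Wx)$, for a Gaussian $m\times n$ matrix $W$, is decided by the unit vectors that activate the fewest neurons. These are the ground states of the Gardner–Derrida perceptron. Their energy is now known to leading order, and they have been predicted to merge into one point as $n\to\infty$. We prove that for every $\alpha=\lim m/n>2$ the opposite happens. The set of exact ground states is tight as a random metric space, and each of its limits almost surely has no isolated point. Distinct limit points correspond to activation patterns that differ in a positive fraction of the neurons and yet have exactly the same size. The proof rests on a sum rule for the facets of the ground state cells. It uses neither a Parisi formula nor a perturbation of the model.

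## 1 Introduction

Which inputs bring a random ReLU layer closest to losing information? Let $W$ have independent rows $w_1,\dots,w_m\sim\mathcal N(0,I_n)$. For $x\in\mathcal S^{n-1}$ put

$$E(x)=\#\{\mu\le m: w_\mu\cdot x>0\},\qquad E^\star=\min E,\qquad G=\{x:E(x)=E^\star\}.$$

Almost surely, the layer is injective if and only if $E^\star\ge n$ [MBB+23]. Earlier work concerns the number $E^\star$, whereas our subject is the set $G$. Throughout, $n\to\infty$ and $m/n\to\alpha\in(2,\infty)$. This is the range in which $E^\star$ is of order $n$, and it contains the injectivity threshold.

### 1.1 Worst inputs and ground states

When the layer is not injective, $G$ consists of the cells on which it has the smallest rank. When it is injective, one must delete $E^\star-n+1$ neurons to destroy injectivity. The deletions of that size which succeed are those contained in the active set of a point of $G$. The same set collects the directions attaining the halfspace depth of the origin in a Gaussian sample, and the exact minimizers of the 0–1 loss for randomly labelled data.

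Maillard, Bandeira, Belius, Dokmanić and Nakajima read from the replica-symmetric solution that the diameter of $G$ vanishes. They add that this survives replica symmetry breaking [MBB+23, Section 2.3]. Their reason is that the overlap of two Gibbs samples tends to one at low temperature. However, the Gibbs measure can miss minimizers of small volume, and an integer-valued energy allows ties.

**Notation –** A row $w$ is *satisfied* at $x$ if $w\cdot x\le0$. We set $U_j=\{E\le E^\star+j\}$, so that $U_0=G$ and $U_{-1}=\emptyset$. By general position, the rows vanishing at a point can all be made negative by a small displacement. Hence each $U_j$ is a finite union of closed, full-dimensional cells.

We write $B(v,r)$ for a closed Euclidean ball in the sphere, and $d_H(x,y)$ for the number of neurons active at exactly one of $x,y$. The letter $\gamma$ denotes an independent standard Gaussian vector, and $\phi$ the standard normal density. The Gaussian width and its square are

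$$\omega(A)=\mathbb E_\gamma\sup_{x\in A}\gamma\cdot x,\qquad a(A)=\omega(A)^2,$$

with $\omega(\emptyset)=0$. We use Gaussian concentration freely. We also use Sudakov's inequality: a set of width at most $R$ is covered by $e^{CR^2/r^2}$ balls of radius $r$ centred in it. All choices of points are made measurably.

### 1.2 Related work

**The ground state energy –** The model goes back to [GD88]. Xie [Xie26] proved the variational formula for $\lim E^\star/n$ conjectured in [MBB+23], and with it a sharp injectivity threshold. The free energy for continuous potentials is treated in [Ope26]. These results determine energies up to $o(n)$, and do not describe the exact minimizers.

**Multiple valleys –** Many Gaussian landscapes have distant near-minimizers [Cha14, DEZ15, CHL18], where "near" allows an excess energy that grows with the dimension. At bounded excess energy, Subag and Zeitouni [SZ17] described the pure spherical $p$-spin model, whose deepest minima are well separated. Auffinger, Chen and Zeng [ACZ20] proved that the zero-temperature Parisi measure of the SK model has infinite support. We know of no earlier result on the limiting geometry of $G$.

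**Ideas we borrow –** Physicists have long attributed the instability of replica symmetry in this model to a gap in the distribution of the fields $w_\mu\cdot x$ [Bou94, Gyö01]. This observation and the counting of contacts in jamming theory [FPS+17] motivate Section 3. Our exchangeability arguments are in the style of [CS89, GW01].

### 1.3 Main results

The first result shows that, at any fixed resolution, the low-energy inputs form a bounded number of clusters.

**Theorem 1.1 (Bounded width).** *For every fixed $j\ge0$, $\ \sup_n\mathbb E\,\omega(U_j)^2<\infty$.*

Our main theorem shows that every cluster splits again at a finer resolution.

**Theorem 1.2 (No ground state is isolated).** *For every $r\in(0,2]$:*

*(i)* $\displaystyle\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathbb P\big[\forall x\in G\ \exists y\in G:\ \delta\le|x-y|\le r\big]=1.$

*(ii)* $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\big[\exists x,y\in G:\ |x-y|\ge r,\ d_H(x,y)\le\varepsilon n\big]=0.$

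*(iii)* $\displaystyle\liminf_{n\to\infty}\mathbb P[\operatorname{diam}G\le r]>0.$

By (ii), each cell of $G$ has vanishing diameter. The degeneracy in (i) therefore comes from exact ties between macroscopically different activation patterns. This refutes the prediction on $\operatorname{diam}G$ recalled above. It is compatible with the predicted concentration of the Gibbs measure.

**Corollary 1.3 (Scaling limits).** *The laws of $G$ are tight in the Gromov–Hausdorff topology. Every subsequential limit is almost surely a perfect, hence uncountable, compact metric space. Its diameter is not deterministic.*

*Proof.* Theorem 1.1, Sudakov's inequality and Gromov's compactness criterion give tightness. The properties in (i) and (iii) are closed in this topology, so they pass to the limit. The limiting diameter is thus positive almost surely, and smaller than any given $r$ with positive probability. ∎

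### 1.4 Structure of the paper and open problems

Section 2 collects estimates on the effect of adding a few rows. Section 3 derives a consequence of the hypothesis that $G$ is small, and Section 4 turns it into a contradiction. Theorem 1.1 and the lemmas are proved in Appendix A.

**The limiting space –** We obtain no rate in $\delta$. We also do not prove that the limit is unique or ultrametric. Ultrametricity would make it a Cantor set.

**The law of ties –** Let $x_\infty(q)$ be the zero-temperature Parisi function of [MBB+23]. Heuristically, clusters at overlap $q$ have real-valued energies forming a Poisson process of intensity $e^{x_\infty(q)e}\,de$, which are then rounded to integers. This suggests the conjecture that all overlaps in $G$ exceed $q$ with limiting probability $(1-e^{-x_\infty(q)})/x_\infty(q)$.

## 2 Adding a few neurons

Adding boundedly many rows does not change $\alpha$, so all our statements apply to the enlarged system. We will often use *exchangeability*: if a random set $J$ of rows is defined symmetrically in the rows, then $\mathbb P[m\in J]=\mathbb E|J|/m$.

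**Lemma 2.1 (A priori bounds).** *There are $c_0,C>0$, and for each $\varepsilon>0$ a $\tau>0$, such that the following hold outside an event of exponentially small probability:*

*(i) $E^\star\ge c_0m$.*

*(ii) For all $x,y$ and $t>0$, at most $Cm|x-y|^2/t^2$ rows have $|w_\mu\cdot(x-y)|\ge t$.*

*(iii) For every unit vector $x$, at most $(1+\varepsilon)n$ rows have $|w_\mu\cdot x|\le\tau$.*

**Lemma 2.2 (Focusing).** *Given $R$ and $r\in(0,2]$, there are $c>0$ and $K\in\mathbb N$ with the following properties.*

*(i) Let $A\subset\mathcal S^{n-1}$ have width at most $R$, and let $x,y$ be unit vectors with $|x-y|\ge r$. With probability at least $c$, a fresh row is negative on $A\cap B(x,r/4)$ and positive on $A\cap B(y,r/4)$.*

*(ii) Suppose $\omega(U_2)\le R$ and $v\in G$. With conditional probability at least $c$, adding $K$ rows leaves $E^\star$ unchanged, and the new sublevel sets satisfy*

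$$U_j\cap B(v,r/4)\subset\widetilde U_j\subset U_j\cap B(v,r),\qquad j=0,1,2.$$

We call the operation in (ii) *focusing at radius $r$*. The next lemma is a low-dimensional form of Dvoretzky's theorem. It says that on a small set, satisfying a row with field $g$ uses up $g^2$ of the squared width.

**Lemma 2.3 (Squared widths subtract).** *Fix $R,\varepsilon>0$. Let $S\subset B(v,r)$ be compact with $\omega(S)\le R$. Take one or two fresh rows, conditioned on $w_i\cdot v=g_i\in[0,R]$, and let $S^-$ be the part of $S$ where they are all satisfied. With probability tending to one as $r\to0$, uniformly in $n,v,S,g$:*

- *$S^-=\emptyset$ if $a(S)\le|g|^2-\varepsilon$;*
- *$S^-\ne\emptyset$ if $a(S)\ge|g|^2+\varepsilon$;*
- *$\big|a(S^-)-a(S)+|g|^2\big|\le\varepsilon$ whenever $S^-\neq\emptyset$.*

Such a row is only barely satisfied on most of $S^-$, whatever the shape of $S$.

**Lemma 2.4 (No overshoot).** *Let $\nu$ be a probability measure on $\{y\in\mathbb R^n:|y|\le d\}$. Let $M(t)$ be the $\nu$-average of $\gamma\cdot y$ over $\{\gamma\cdot y\ge t\}$, defined when this set has positive measure. For every $T$,*

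$$\sup_{t\le T}|M(t)-t_+|\to0\quad\text{in probability as }d\to0,$$

*uniformly in $n$ and $\nu$.*

To apply this, we must locate a small set before seeing the row that cuts it out.

**Lemma 2.5 (A short list of locations).** *Let $\xi(x)=\gamma\cdot y(x)$ be a continuous field on a compact $A\subset\mathcal S^{n-1}$, with $\mathbb E\sup_A|\xi|\le R$ and maximizer $\hat x$. Call $\xi$ pinned if $\{\xi\ge\max\xi-\varepsilon\}$ has diameter at most $\delta$. There are $L,\delta_0$, depending only on $\varepsilon,R$, such that for $\delta\le\delta_0$ and independent copies $v_1,\dots,v_L$ of $\hat x$,*

$$\mathbb P\big[\xi\text{ is pinned and }\min_l|\hat x-v_l|>\delta^{1/4}\big]\le\varepsilon.$$

## 3 A sum rule for a small set of ground states

We first describe the idea informally. The divergence theorem expresses $n-1$ as a sum of contributions, one for each row. If $G$ is small, a row that nearly vanishes on $G$ contributes at most one on average. A row that is satisfied on one part of $G$ and clearly active on another contributes a negative amount. There are at most about $n$ rows of the first kind, so there is no room for the second kind.

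Fix $\delta_n\to0$ and set

$$\Psi=\{\operatorname{diam}G\le\delta_n,\ \operatorname{diam}U_1\le1/2\}.$$

Let $X$ be uniform on $G$, and let $\langle\cdot\rangle$ denote the uniform average over $G$. We write $w=w_m$, and $E'^\star,G',U_j'$ refer to the first $m-1$ rows.

**Proposition 3.1.**

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that $\mathbb P[\Psi,\ \omega(G)\ge\eta]\ge\mathbb P[\Psi]/\alpha-\varepsilon$ for large $n$.*

*(ii)* $\mathbb P\big[\operatorname{diam}G\le\delta_n,\ \operatorname{diam}U_2'\le\tfrac12,\ E^\star=E'^\star+1,\ w\cdot X\le0\big]\to0.$

The rest of this section proves the proposition.

### 3.1 The sum rule

Every cell of $G$ lies on the satisfied side of each of its facets, since otherwise that facet would have energy $E^\star-1$. Put

$$p_\mu=\frac{\mathrm{vol}_{n-2}(G\cap w_\mu^\perp)}{|w_\mu|\,\mathrm{vol}_{n-1}(G)}.$$

The tangent field $b-(b\cdot x)x$ has divergence $-(n-1)\,b\cdot x$. Integrating it over the cells of $G$ with $b=\langle x\rangle$ gives

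$$\sum_\mu p_\mu\langle w_\mu\cdot x\rangle=-(n-1)|\langle x\rangle|^2.$$

On $\Psi$ we have $|\langle x\rangle|^2=1-O(\delta_n^2)$. Set $T^\pm=\mathbb E[\mathbf 1_\Psi\, p_m\langle(w\cdot x)_\pm\rangle]$. By exchangeability,

$$T^-=T^++\mathbb P[\Psi]/\alpha+o(1).\tag{1}$$

### 3.2 Moving one hyperplane

Choose $u\in G'$ independently of $w$, and let $B=B(u,1/2)$. Since $G'\subset U_1$, the event $\Psi$ requires $G'\subset B$, which we assume from now on. For $x\in B$ write

$$w\cdot x=(u\cdot x)\,(g-\xi(x)),\qquad g=w\cdot u,\qquad \xi(x)=w\cdot\Big(u-\frac{x}{u\cdot x}\Big).$$

The field $\xi$ depends only on the component of $w$ orthogonal to $u$. We fix that component and the other rows, and let $g$ vary. Put

$$g_0=\max_{G'}\xi\ge0,\qquad\Xi=\sup_{U_1'\cap B}|\xi|.$$

Theorem 1.1 gives $\mathbb E\,\Xi^2\le C$.

We have $E^\star=E'^\star+i$, where $i=0$ for $g\le g_0$ and $i=1$ for $g>g_0$. In either case,

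$$U_j=U'_{i+j-1}\cup\big(U'_{i+j}\cap\{w\cdot x\le0\}\big).\tag{2}$$

Let $I_i$ be the set of $g$ for which case $i$ and $\Psi$ both hold. *It is an interval.* Indeed, $\Psi$ requires $U_1\subset B$. By (2), this means that $U_i'\subset B$ and that $w$ is positive on $U'_{i+1}\setminus B$, which defines an interval of $g$. On that interval, both $G$ and $U_1$ decrease with $g$. The same argument shows that if $\operatorname{diam}U_2'\le1/2$, then $I_1$ is empty or unbounded above.

On $I_i$ define

$$V(g)=\mathrm{vol}(G),\qquad\pi(g)=\langle\mathbf 1\{\xi\ge g\}\rangle,\qquad D(g)=\langle(\xi-g)_+\rangle.$$

Note that $\pi=1$ on $I_0$. On $\{\xi=g\}$ we have $|\nabla\xi|=|w|/(u\cdot x)$, and $u\cdot x$ is constant on $G$ up to a factor $1+O(\delta_n)$. Denoting $g$-derivatives by dots, the coarea formula gives, for almost every $g$,

$$p_m\langle(w\cdot x)_\pm\rangle=(1+O(\delta_n))\,(-\dot V/V)\,\langle(g-\xi)_\pm\rangle.$$

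The derivative of $VD$ is $-\pi V$, so $(-\dot V/V)D=\dot D+\pi$. On $I_1$, the row is active precisely on the part $G'$ of $G$. Hence $(1-\pi)V$ is constant there, and $\langle(g-\xi)_+\rangle\ge(1-\pi)(g-g_0)$. We obtain

$$T^-=(1+o(1))\,\mathbb E\sum_{i=0,1}\int_{I_i}(\dot D+\pi)\,\phi\,dg,\tag{3}$$

$$T^+\ge(1-o(1))\,\mathbb E\int_{I_1}(g-g_0)(-\dot\pi)\,\phi\,dg.\tag{4}$$

All these integrands are nonnegative. For any interval $I$, integration by parts gives

$$\Big|\int_I\dot f\,\phi\,dg\Big|\le2\sup_I|f|.\tag{5}$$

On $I_0$, the function $D+g=\langle\xi\rangle$ is nondecreasing with values in $[-\Xi,\Xi]$. On $I_1$, we have $0\le D\le\Xi$. The sum in (3) is therefore at most $1+4\Xi$. Consequently, an event of probability $\varepsilon$ that does not involve $g$ contributes at most $C\sqrt\varepsilon$ to (3).

### 3.3 Counting contacts

Fix $\varepsilon\in(0,1)$. Discarding an event of probability $\varepsilon$, assume $\omega(U_1')\le R$ and $\Xi\le R$. Apply Lemma 2.5 to $\xi$ on $G'$ with $\delta=\delta_n$, and discard its exceptional event too. Put $v_0=u$ and

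$$S_0=U_1'\cap B(u,\delta_n),\qquad S_l=G'\cap B(v_l,2\delta_n^{1/4})\quad(1\le l\le L).$$

These sets have positive volume and are independent of $w$.

If $\xi$ is not pinned, then $I_0\subset(g_0-\varepsilon,g_0]$. On this interval $D+g$ lies in $[g_0-\varepsilon,g_0]$, so $I_0$ contributes at most $\varepsilon$ to (3), and we discard it. If $\xi$ is pinned, there is an $l$ such that $G=S_l\cap\{\xi\ge g\}$ throughout $I_0$, because $G$ contains the maximizer of $\xi$ on $G'$. On $I_1$, the satisfied part of $G$ is $S_0\cap\{\xi\ge g\}$. Each remaining interval is thus attached to one pair $(v_l,S_l)$.

Apply Lemma 2.4 to $\xi-\xi(v_l)$ and the uniform measure on $S_l$, for each $l$, with $T=2R$. After discarding an event of probability $o(1)$, we have

$$D(g)=(\xi(v_l)-g)_++o(1)$$

uniformly on each remaining interval. For $I_1$ we used $\xi(u)=0<g$. By (5),

$$\int_{I_i}(\dot D+\pi)\,\phi\,dg=\int_{I_i\cap\{g\ge\xi(v_l)\}}\pi\,\phi\,dg+o(1).$$

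Let $\mathcal C\subset\Psi$ be the event that no discarded event occurs, that $g$ lies in a remaining interval with $g\ge\xi(v_l)$, and that $w\cdot X\le0$. We have shown that

$$T^-\le\mathbb P[\mathcal C]+C\sqrt\varepsilon+o(1).\tag{6}$$

Since $D=o(1)$ on $\mathcal C$, Markov's inequality gives $\mathbb P[\mathcal C,\ |w\cdot X|>\tau]\to0$ for every $\tau>0$. Lemma 2.1(iii) and exchangeability then yield

$$\mathbb P[\mathcal C]\le\mathbb P[\Psi,\ |w\cdot X|\le\tau]+o(1)\le(1+\varepsilon)\,\mathbb P[\Psi]/\alpha+o(1).$$

Comparing with (1) and (6), and letting $\varepsilon\downarrow0$, we conclude that

$$T^+\to0.\tag{7}$$

**Proof of (i) –** By (1) and (6), $\mathbb P[\mathcal C]\ge\mathbb P[\Psi]/\alpha-C\sqrt\varepsilon-o(1)$. On $\mathcal C$ there is an $l$ with $w\cdot v_l\ge0$ and $\emptyset\ne S_l^-\subset G$. Lemma 2.3, with tolerance $\eta^2$, gives

$$\mathbb P[\mathcal C,\ \omega(G)<\eta]\le\sum_{l=0}^L\mathbb P\big[|(w\cdot v_l)^2-a(S_l)|\le2\eta^2\big]+o(1)\le C(L+1)\eta+o(1).$$

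It remains to take $\varepsilon$ small, and then $\eta$ small.

**Proof of (ii) –** The event in question implies $\Psi$, because $U_1\subset U_2'$. Its probability is thus $\mathbb E[\mathbf 1\{\operatorname{diam}U_2'\le\frac12\}\int_{I_1}\pi\phi\,dg]$. Here a nonempty $I_1$ is a half-line starting at some $g_1\ge g_0\ge0$, and $\pi$ vanishes beyond $\Xi$. Hence

$$\int_{I_1}\pi\,dg=\int_{I_1}(g-g_1)(-\dot\pi)\,dg\le\frac1{\phi(\Xi)}\int_{I_1}(g-g_0)(-\dot\pi)\,\phi\,dg.$$

By (4), the probability is at most $\mathbb P[\Xi>R]+(1+o(1))T^+/\phi(R)$ for every $R$. Now use (7) and let $R\to\infty$. ∎

## 4 Ground states are never isolated

**Proposition 4.1.** *For every sequence $\delta_n\to0$, $\ \mathbb P[\operatorname{diam}G\le\delta_n]\to0$.*

Suppose this fails along a subsequence. Call an event *non-negligible* if its probability stays bounded away from zero along that subsequence, which we may refine. By adding boundedly many rows, we will contradict Proposition 3.1(ii). After each focusing step, $G$ and $U_j$ denote the sets of the enlarged system.

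### 4.1 Preparing the system

Focusing at radius $1/4$ makes $\Psi$ non-negligible. By Proposition 3.1(i) and Theorem 1.1, there are $\varepsilon,R,c>0$ such that

$$\Omega=\{\operatorname{diam}G\le\delta_n,\ a(G)\ge20\varepsilon,\ \omega(U_2)\le R\}$$

has probability at least $c$. Choose $v\in G$. We may assume that

$$F(\rho)=\lim_n\mathbb E[\mathbf 1_\Omega\, a(U_1\cap B(v,\rho))]$$

exists for all rational $\rho>0$. This function is nondecreasing. Choose $\rho_n\to0$, with $\rho_n\ge3\delta_n$, so slowly that the *core* $Q=U_1\cap B(v,\rho_n)$ satisfies $\liminf\mathbb E[\mathbf 1_\Omega\, a(Q)]\ge F(0+)$.

Next fix a rational $r\le1/4$ small enough that:

- $F(r)-F(0+)<c\varepsilon/2$;
- Lemma 2.3, with parameters $R,\varepsilon$, fails with probability at most $0.01$;
- if $A_1,A_2\subset B(v,r)$ and $R^2\ge a(A_1)\ge a(A_2)+\varepsilon$, then $\sup_{A_1}\gamma\cdot x>\sup_{A_2}\gamma\cdot x$ with probability at least $0.99$.

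The last condition can be met because $\sup_A\gamma\cdot(x-v)$ has mean $\omega(A)$ and variance at most $r^2$.

By Markov's inequality, $\Omega\cap\{a(U_1\cap B(v,r))\le a(Q)+\varepsilon\}$ is non-negligible. Focusing at radius $r$ preserves $G$ and $Q$ for large $n$. It produces a non-negligible event $\Omega_1$ on which the three conditions of $\Omega$ hold, and also

$$U_2\subset B(v,r),\qquad a(Q)\ge a(U_1)-\varepsilon.$$

### 4.2 The core is wider than its surroundings

For $s\in(0,r)$ define the *halo* $H=\{x\in U_1:\rho_n<|x-v|\le s\}$. We claim that

$$\limsup_n\ \mathbb P\big[\Omega_1,\ \max\{a(G),a(H)\}\ge a(U_1)-8\varepsilon\big]\le Cs^2,\tag{8}$$

with $C$ independent of $s$.

On this event, add a row $w$ such that $g=w\cdot v\ge0$ and $a(U_1)-g^2\in[9\varepsilon,10\varepsilon]$. This has conditional probability at least $c(\varepsilon,R)>0$, and it forces $g^2\ge10\varepsilon$. By the choice of $r$, the following then hold together with probability at least $1/2$:

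- $a(U_1^-)\le11\varepsilon$, and $G^-\cup H^-\ne\emptyset$;
- the maximizer $x$ of $\gamma$ on $G\cup U_1^-$ is its maximizer on $G$;
- $w\cdot x\ge\sqrt\varepsilon$.

For the last point, the maximizer on $G$ is independent of $w$ and lies within $\delta_n$ of $v$.

We now express this outcome symmetrically in the rows. For $i=0,1$, let $x_i$ maximize $\gamma$ on the new sublevel set $\widetilde U_i$, and put

$$Y_i=\big\{y\in\widetilde U_i\cap B(x_i,2s):\ y\in\widetilde U_{i-1}\ \text{ or }\ |y-x_i|>\delta_n\big\}.$$

Call a row $w_\mu$ *separating* if, for some $i$, the set $Y_i$ is nonempty, $w_\mu$ is satisfied on all of $Y_i$, and $w_\mu\cdot x_i\ge\sqrt\varepsilon$. By Lemma 2.1(ii) and exchangeability, the new row is separating with probability at most $Cs^2/\varepsilon+o(1)$.

In the outcome above, there is an $i\in\{0,1\}$ with $\widetilde U_i=G\cup U_1^-$ and $\widetilde U_{i-1}=G^-$, and then $x_i=x\in G$. Each point of $Y_i$ lies in $G^-$ or outside $G$, so it satisfies $w$. Moreover $Y_i\supset G^-\cup H^-\ne\emptyset$. The new row is therefore separating, which proves (8).

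Fix $s$ so small that $\Omega_1$ remains non-negligible after removing the event in (8), and focus at radius $s$. This preserves $G$ and $Q$ and can only shrink $H$. We reach a non-negligible event on which the conditions of $\Omega$ hold, $U_2\subset B(v,s)$, and

$$U_1=Q\cup H,\qquad\max\{a(G),a(H)\}\le a(Q)-7\varepsilon.\tag{9}$$

### 4.3 Two more rows

Add rows $w'$ and $w$ whose fields $g'=w'\cdot v$ and $g=w\cdot v$ are nonnegative and satisfy

$$a(G)-g'^2\in[\varepsilon,2\varepsilon],\qquad a(Q)-g'^2-g^2\in[5\varepsilon,6\varepsilon].$$

By (9), this has conditional probability bounded below, and it forces $g^2\ge2\varepsilon$. By the choice of $r$, the following then hold together with probability at least $1/2$:

- $G'=G\cap\{w'\cdot x\le0\}$ is nonempty, and $a(G')\le3\varepsilon$;
- no point of $G\cup H$ satisfies both rows;
- the part $Q^-$ of $Q$ satisfying both rows has $a(Q^-)\ge4\varepsilon$;
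- $\sup_{Q^-}\gamma\cdot x>\sup_{G'}\gamma\cdot x$.

Call the resulting non-negligible event $\mathcal E$. On it, adding $w'$ leaves the minimal energy unchanged, with ground state set $G'$ and second sublevel set inside $B(v,s)$. Adding $w$ then raises the minimum by one. The final ground state set is

$$\widetilde G=G'\cup\big(G\cap\{w\cdot x\le0\}\big)\cup Q^-\subset B(v,\rho_n).$$

Let $X$ be uniform on $\widetilde G$, and let $Y$ maximize $\gamma$ on $\widetilde G$. On $\mathcal E$ we have $Y\notin G'$, so $w\cdot Y\le0$.

On the other hand, Proposition 3.1(ii), with $2\rho_n$ in place of $\delta_n$, gives $\mathbb P[\mathcal E,\ w\cdot X\le0]\to0$. Thus $X\in G'$ on $\mathcal E$, up to probability $o(1)$. The set $G'$ is independent of $w$ and lies in $B(v,\delta_n)$. The expected fraction of it on which $|w\cdot(x-v)|>\sqrt\varepsilon/3$ therefore tends to zero. Hence $w\cdot X\ge\sqrt\varepsilon$ on $\mathcal E$, up to probability $o(1)$.

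It follows that $\{|X-Y|\le2\rho_n,\ |w\cdot(X-Y)|\ge\sqrt\varepsilon\}$ is non-negligible. But $(X,Y)$ is defined symmetrically in all the rows. By Lemma 2.1(ii) and exchangeability, this event has probability $o(1)$. The contradiction proves Proposition 4.1. ∎

### 4.4 Proof of Theorem 1.2

**Part (i) –** Suppose it fails. Then there is a sequence $\delta_n\to0$ such that, on a non-negligible event, some $v\in G$ has no ground state at a distance in $[\delta_n,r]$. By Theorem 1.1, we may also require $\omega(U_2)\le R$. Focusing around $v$ at radius $r$ gives $\widetilde G\subset B(v,\delta_n)$, which contradicts Proposition 4.1.

**Part (ii) –** Suppose that such $x,y$ exist and that $\omega(U_1)\le R$. Add a row as in Lemma 2.2(i), with $A=U_1$. Then $x,y\in\widetilde U_1\subset U_1$.

Call a pair of points of $\widetilde U_1$ *alike* if their patterns differ in at most $\varepsilon n+1$ rows. Call a row *splitting* if, for some alike pair $(x,y)$, it distinguishes the two points of every alike pair in $B(x,r/4)\times B(y,r/4)$. The added row is splitting.

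Whenever $\omega(\widetilde U_1)\le R$, cover $\widetilde U_1$ by $N=N(R,r)$ balls of radius $r/8$. Select one alike pair from each product of two balls that contains one. Every splitting row distinguishes a selected pair, so there are at most $N^2(\varepsilon n+1)$ splitting rows. By exchangeability, the probability in (ii) is at most

$$\mathbb P[\omega(U_1)>R]+\frac{N^2(\varepsilon n+1)}{c(R,r)\,m}.$$

Let $n\to\infty$, then $\varepsilon\downarrow0$, then $R\to\infty$.

**Part (iii) –** Choose $R$ so that $\omega(U_2)\le R$ with probability at least $1/2$ for large $n$. The proof of Theorem 1.1 shows that $R$ depends only on $\alpha$. Take $K$ from Lemma 2.2 for the radius $r/2$, and focus the system of the first $m-K$ rows. ∎

## A Proofs

### A.1 Proof of Lemma 2.1

By Wendel's formula [Wen62], $N$ given rows are all satisfied at some unit vector with probability $\mathbb P[\mathrm{Bin}(N-1,\frac12)\le n-1]$. For $N=m-\lfloor c_0m\rfloor$ this is exponentially small, at a rate bounded below as $c_0\downarrow0$. A union bound over the omitted rows proves (i).

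Part (ii) follows from the standard bound $\|W\|_{\rm op}\le C\sqrt m$.

For (iii), let $k=\lceil(1+\varepsilon)n\rceil$. Suppose a set $I$ of $k$ rows has $|w_\mu\cdot x|\le\tau$. The nearest point $y$ of a fixed $\tau$-net then has $|W_Iy|\le C\tau\sqrt k$. For fixed $I$ and $y$, this has probability at most $(C'\tau)^k$. The union bound $2^m(3/\tau)^n(C'\tau)^k$ is exponentially small when $\tau$ is small. ∎

### A.2 Proof of Theorem 1.1

Let $k=j+1$, and let $E'$ count only the first $m-k$ rows. For $0<R<\omega(\mathcal S^{n-1})$, let $\ell$ be the least integer with $\omega(\{E'\le\ell\})>R$. Let $x$ maximize $\gamma$ on $U_j$, and put

$$\mathcal A=\{\gamma\cdot x>2R,\ E^\star\ge c_0m\}.$$

By exchangeability, for large $n$,

$$\mathbb P[\mathcal A,\text{ the last $k$ rows are active at }x]\ge(c_0/2)^k\,\mathbb P[\mathcal A].$$

On the event on the left, $E'(x)\le E^\star-1$. There are two possibilities.

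If $E^\star\le\ell$, then $x$ lies in $\{E'\le\ell-1\}$, a set of width at most $R$. The supremum of $\gamma$ over this set exceeds $2R$ with probability at most $e^{-R^2/2}$.

If $E^\star>\ell$, then no point of $\{E'\le\ell\}$ satisfies all the last $k$ rows. Let $\bar w$ be their sum divided by $\sqrt k$, and let $y$ minimize $\bar w$ on this set. Then $\bar w\cdot y\le-R/2$, except with probability $e^{-R^2/8}$. Each $w_\mu-\bar w/\sqrt k$ is independent of $\bar w$. So $y$ satisfies all $k$ rows, except with further probability $ke^{-R^2/(8k)}$.

Thus $\mathbb P[\mathcal A]\le Ce^{-cR^2}$. Gaussian concentration and Lemma 2.1(i) now give

$$\mathbb P[\omega(U_j)>2R+2]\le Ce^{-cR^2}+Ce^{-cn}.$$

This is trivial for the remaining values of $R$. Since $\omega(U_j)\le\sqrt n$, the theorem follows. ∎

### A.3 Proof of Lemma 2.2

For (i), let $b=(y-x)/|y-x|$. Then $b\cdot z\le-r/4$ on $B(x,r/4)$, and $b\cdot z\ge r/4$ on $B(y,r/4)$. The symmetric set

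$$\Gamma=\{\gamma:\sup_{z\in A}|\gamma\cdot z|\le4R+2\}$$

has Gaussian measure at least $1/2$. With $\lambda=20(R+1)/r$, every row in $\lambda b+\Gamma$ has the required signs. By symmetry of $\Gamma$, this translate has measure at least $e^{-\lambda^2/2}/2$.

For (ii), cover $U_2\setminus B(v,r)$ by a bounded number of balls $B(y,r/4)$ with $|y-v|\ge r$. Pad the list to a deterministic length using $y=-v$. For each ball, add three rows as in (i), with $A=U_2$ and $x=v$. Energies on $U_2\cap B(v,r/4)$ are unchanged, and those on $U_2\setminus B(v,r)$ rise by at least three. No energy decreases. ∎

### A.4 Proof of Lemma 2.3

Let $\perp$ denote projection orthogonal to $v$. Let $z(x)$ have coordinates $-w_i^\perp\cdot x$, optionally followed by $\gamma^\perp\cdot x$. Row $i$ is satisfied if and only if $z_i(x)\ge g_i\,(v\cdot x)$, and $1-r^2/2\le v\cdot x\le1$.

Assume $S\neq\emptyset$ and fix a unit vector $\theta$. The maximum of $\theta\cdot z$ over $S$ has mean $\omega(S)+O(r^2)$ and variance at most $r^2$. The components of $z$ orthogonal to $\theta$ are independent of the field $\theta\cdot z$, and have variance at most $r^2$ at each point. Hence $z=\omega(S)\theta+O(r)$ in $L^1$ at the maximizer.

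For a bounded vector $t\ge0$, this has two consequences, each with probability tending to one as $r\to0$.

- If $|t|^2\ge a(S)+\varepsilon/4$, no $x\in S$ has $z(x)\ge(1-r^2/2)t$ coordinatewise. To see this, take $\theta=t/|t|$.
- If $|t|^2\le a(S)-\varepsilon/4$, some $x\in S$ has $z(x)\ge t$. To see this, take $\theta$ proportional to $t+\sigma(1,\dots,1)$ for a small $\sigma(\varepsilon,R)>0$.

Taking $t=g$ proves the first two assertions. It also reduces the third to the case $\Delta:=a(S)-|g|^2>-\varepsilon/4$. Now take $t=(g,\sqrt{\Delta+\varepsilon/2})$ and, if $\Delta>\varepsilon$, also $t=(g,\sqrt{\Delta-\varepsilon/2})$. These bound $\sup_{S^-}\gamma^\perp\cdot x$ from above and from below. Given the rows, that supremum equals $\omega(S^-)+O(r)$ in $L^1$, which proves the third assertion. ∎

### A.5 Proof of Lemma 2.4

Write $\zeta=\gamma\cdot y$. In this proof, $\langle\cdot\rangle$ averages over the probability measure proportional to $e^{-\lambda(t-\zeta)_+}\nu(dy)$. Put

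$$f=\langle(\zeta-t)_+\rangle,\qquad\kappa=\lambda\langle\mathbf 1\{\zeta<t\}\rangle,\qquad h(t)=\mathbb Ef.$$

Differentiation gives $\partial_tf=-\langle\mathbf 1\{\zeta>t\}\rangle+\kappa f$, so $\kappa f\le1+\partial_tf$. For almost every $t\ge0$, Jensen's inequality and Gaussian integration by parts yield

$$\begin{aligned}h(t)^2\le\mathbb E\langle\zeta(\zeta-t)_+\rangle&=\mathbb E\langle|y|^2\mathbf 1\{\zeta>t\}\rangle-\lambda\,\mathbb E\big[\langle y(\zeta-t)_+\rangle\cdot\langle y\mathbf 1\{\zeta<t\}\rangle\big]\\&\le d^2(1+\mathbb E[\kappa f])\le d^2\,(2+h'(t)).\end{aligned}$$

If $h$ ever exceeded $\sqrt2\,d$ on $[0,\infty)$, this inequality would make it grow without bound. That is impossible, since $h\le d\,\mathbb E|\gamma|$ there. Letting $\lambda\to\infty$, Fatou's lemma gives

$$\mathbb E\big[(M(t)-t)\,\mathbf 1\{\nu(\zeta\ge t)>0\}\big]\le\sqrt2\,d\qquad(t\ge0).$$

Apply this on a grid of mesh $\sigma$ starting at $0$ and covering $[0,T]$. Given $t\le T$, let $t'$ be the first grid point with $t'\ge t$. If $M(t')$ is defined, then $M(t)\le M(t')$. Otherwise $M(t)\le t'$. In the other direction, $M(t)\ge\max\{t,\int\zeta\,d\nu\}$ and $\mathbb E|\int\zeta\,d\nu|\le d$. The supremum in the lemma therefore has expectation at most $\sigma+C(1+T_+/\sigma)d$. Let $d\to0$ and then $\sigma\to0$. ∎

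### A.6 Proof of Lemma 2.5

Let $\tilde\gamma$ be a $\rho$-correlated copy of $\gamma$, with field $\tilde\xi$ and maximizer $\tilde x$. Since $\mathbb E\sup|\xi-\tilde\xi|\le R\sqrt{2(1-\rho)}$, we can fix $\rho\in(0,1)$ so that $\sup|\xi-\tilde\xi|\le\varepsilon/2$ except with probability $\varepsilon/4$. When this bound holds and $\xi$ is pinned, we have $|\hat x-\tilde x|\le\delta$.

Following [DIIM04], give $x$ the label $\lfloor\delta^{-1/2}\,b\cdot x+t\rfloor$, where $b$ is an independent standard Gaussian vector and $t$ is uniform on $[0,1]$. Points within distance $\delta$ get different labels with probability at most $\delta^{1/2}$. Points farther apart than $\delta^{1/4}$ get the same label with probability at most $\delta^{1/4}$.

Given $(b,t)$, let $q_k$ be the probability that $\hat x$ has label $k$. By Gaussian hypercontractivity [Nel73], $\hat x$ and $\tilde x$ both have label $k$ with probability at most $q_k^{2/(1+\rho)}$. Summed over the labels with $q_k\le q$, this is at most $q^{(1-\rho)/(1+\rho)}$. Fix $q$ so that this bound is at most $\varepsilon/4$.

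Now choose $L$ with $(1-q)^L\le\varepsilon/4$. If the label of $\hat x$ has $q_k>q$, some $v_l$ shares it except with probability $\varepsilon/4$. Altogether, the probability in the lemma is at most $3\varepsilon/4+\delta^{1/2}+L\delta^{1/4}$, which is below $\varepsilon$ for small $\delta$. ∎
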